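# Sampling Multiple Nodes at the Average Relaxation Time: A Near-Optimal Branching Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many neighbor queries are needed to draw $N$ nearly independent, nearly uniform nodes from a connected network. We give a branching random walk in which every sample, conditioned on all earlier ones, is within expected distance $\varepsilon$ of uniform. For constant $\varepsilon$ and a suitable length parameter, it makes $\tilde O(d\,(t_{\rm mix}+\tau_1+\dots+\tau_N))$ queries in expectation. Here $d$ is the average degree and $\tau_1\ge\tau_2\ge\cdots$ are the inverse nonzero Laplacian eigenvalues. The mixing time is therefore paid only once.

We prove two optimality results. First, for constant $\varepsilon$ and suitable parameters, the walk matches every non-adaptive branching simple random walk on every network, even one whose outputs are selected with full knowledge of the network. It loses a polylogarithmic factor in the number of steps and a constant factor in the error. Second, with error measured in relative entropy, its spectral cost is optimal up to logarithms among all algorithms, in the worst case over networks obeying given bounds on $d$ and the $\tau_k$.

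## 1 Introduction

A crawler sees a network one neighbor list at a time, while most estimators of network statistics are designed for independent uniform nodes. The worst-case cost of producing one such node is well understood [4, 5]. Ben-Eliezer, Eden, Oren and Fotakis [2] asked whether many nodes can be produced without paying the mixing time for each of them.

**Problem formulation.** Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes and average degree $d$. Let $\pi$ be the uniform distribution on $V$, and let $t_{\rm mix}$ be the mixing time of the lazy simple random walk. An algorithm receives a seed node, and a query to a node returns its neighbors. It may query or output only nodes that it has seen. Its outputs are $Y_1,\dots,Y_N$.

We use two notions of error. Let $\mu_i$ be the law of $Y_i$ conditioned on everything that happened before round $i$.

- The *online error* is at most $\varepsilon$ if $\mathbb E\,\mathrm{TV}(\mu_i,\pi)\le\varepsilon$ for every $i$.
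- The *batch error* is at most $\varepsilon$ if the outputs can be coupled with independent uniform nodes $W_1,\dots,W_N$ so that $\mathbb E\,\#\{i:Y_i\ne W_i\}\le\varepsilon N$.

Both are required from every seed. Coupling round by round shows that the first implies the second. The notation $\tilde O$ hides factors polylogarithmic in $n$, $N$ and $1/\varepsilon$.

**Random walks and their limitations.** A long walk that is allowed to mix between samples uses $\tilde O(Nd\,t_{\rm mix})$ queries [4]. Ben-Eliezer et al. exhibit a network on which walk-based samplers need $\Omega(Nt_{\rm mix})$ queries. They then propose SampLayer, which learns a core–periphery decomposition and saves many queries in experiments. Its cost depends on four parameters of the decomposition that it finds. They point out that the analysis lacks a single structural parameter, and they ask for methods that combine such savings with the flexibility of random walks.

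### 1.1 Our Contribution

We address the following question.

> *Which quantity replaces $N\cdot t_{\rm mix}$ on a general network, and how should a random walk spend its steps to attain it?*

Our algorithm, HarmonicWalk, starts with one walk of duration $T$. For the $i$-th sample, it picks a random earlier trajectory, rewinds it by $T/i$, and runs that part again.

**Replacing the mixing time by an average.** Let $0<\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of the combinatorial Laplacian $L$. Define the relaxation times $\tau_k=1/\lambda_k$, with $\tau_k=0$ for $k\ge n$. One always has $\tau_1=O(t_{\rm mix})$. Put
$$\Phi_k=\tau_1+\dots+\tau_k,\qquad B=\lceil\varepsilon^2N\rceil .$$
Given $\Phi_B$ up to a constant factor, HarmonicWalk has online error $\varepsilon$ and makes
$$\tilde O\big(d\,t_{\rm mix}+d\,\varepsilon^{-2}\Phi_B\big)$$
queries in expectation (Theorem 3.1). For $\varepsilon^2N\ge1$, the second term divided by $N$ is of order $d$ times the *average* of the $B$ largest relaxation times. No structural assumption is needed.

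**One branching rule for every network.** Eigenvalues can overestimate the cost, since slow modes may live on a negligible set of nodes. Our main theorem compares HarmonicWalk directly with its competitors.

Fix any network and any tree of $Q$ simple random walk steps, laid out in advance. Suppose that, from every seed, an observer who knows the network can select $N$ visited nodes with batch error $\varepsilon\le1/100$. Then HarmonicWalk, with suitable length parameters, has online error $O(\varepsilon)$. With probability $1-O(\varepsilon)$ it uses $Q\cdot\mathrm{poly}(\log(nN)/\varepsilon)$ steps (Theorem 3.2).

Up to these losses, neither tailoring the tree to the network nor any rule for thinning or rejection can help. This comparison counts steps rather than distinct nodes, and it excludes adaptive crawlers such as SampLayer.

**Lower bounds.** On every vertex-transitive network, such non-adaptive walks need $\tilde\Omega(d\,\Phi_N)$ steps for batch error $1/100$ (Corollary 2.2). For arbitrary adaptive algorithms, the term $d\,\varepsilon^{-2}\Phi_B$ is necessary up to a logarithm in the worst case (Theorem 2.3). This holds for $N^{-1/2}\le\varepsilon\le1/20$, under the relative entropy guarantee that HarmonicWalk satisfies. It applies to any prescribed bounds on $d$ and the $\tau_k$ above an absolute constant.

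### 1.2 Related Work

Chierichetti et al. [4] analyze single-node samplers, including the maximum-degree walk whose continuous-time form we use. Chierichetti and Haddadan [5] prove an $\Omega(d\,t_{\rm mix})$ lower bound by hiding stars in a graph. Theorem 2.3 adapts their idea.

The closest upper bound is due to Koehler, Lee and Vuong [10]; see also [8]. Given a pool of $\tilde O(k/\varepsilon^2)$ independent stationary samples, they show that a walk of duration $\tilde O(\tau_k)$ from a random member of the pool is nearly stationary. Building the pool by long walks gives total duration $\tilde O(\min_k(k\tau_1+N\tau_k))$ for constant $\varepsilon$. Our bound can be polynomially smaller (Section 4). We know of no earlier counterpart to Theorem 3.2.

The truncated second moment in Appendix A.2 is a multi-scale form of soft covering [6, 15]. Our genealogy resembles Kingman's coalescent [9] and Neal's Dirichlet diffusion trees [13]. Markov chains indexed by trees were studied by Benjamini and Peres [3]. Hermon [7] relates hitting and intersection times of branching walks to the spectrum. Azarmehr et al. [1] study rewinding as a way to identify the initial state of a partially observed chain.

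## 2 Lower Bounds

The *timed walk* waits at $v$ for an exponential time of rate $\deg(v)$ and then steps to a uniform neighbor. Its transition matrix $P_t=e^{-tL}$ is symmetric, so $\pi$ is stationary. In stationarity it makes $d$ steps per unit time in expectation.

Write $p_t(x,y)=nP_t(x,y)$. For a stationary timed walk $X$, put
$$R_t=p_t(X_0,X_t).$$
If the walk typically spreads over a $1/K$ fraction of the network by time $t$, then $R_t$ is about $K$. Let $\pi_{\deg}$ be the degree-proportional distribution. Let $H$ be the largest expected number of steps that a simple random walk needs to hit a set of at least $n/2$ nodes, over all such sets and all starting nodes.

A *$Q$-step walk scheme* uses a rooted tree with at most $Q$ edges. The tree may be random and may depend on $G$ and $N$, but it is independent of the seed and of the moves. The root is labeled by the seed. Each child is independently labeled by a uniform neighbor of its parent's label. An arbitrary rule, which may know $G$, then chooses $N$ outputs among the labels. One long walk with rejection, many short walks, and walks launched from a pool are all examples, once their lengths are capped.

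The first theorem extracts three properties of a network from the existence of a good scheme. In contrapositive form, it is a lower bound on $Q$ for every network.

**Theorem 2.1.** *Let $0<\varepsilon\le1/100$, and suppose that $G$ admits a $Q$-step walk scheme with batch error $\varepsilon$. Define*
$$U=\frac Qd,\qquad J=\lceil\log_2N\rceil+1,\qquad \delta=\frac\varepsilon J,\qquad \Lambda=\frac{4e\ln n}{\delta},$$
$$s=\frac{2U\ln(nJ/\varepsilon)}{\delta\varepsilon N},\qquad \rho(t)=\Lambda\Big(1+\frac U{\delta t}\Big),\qquad t_*=\max\Big(s,\frac U\delta\Big)+\frac{32U\Lambda}{\varepsilon^3}.$$

*(a) The simple random walk has spectral gap at least $\varepsilon/Q$, and $H=O(Q\log n/\varepsilon)$.*

*(b) For every finite set $I\subset[s,\infty)$, we have $\Pr[\exists t\in I:R_t>\rho(t)]\le14\varepsilon$.*

*(c) For $t\ge t_*$, the mean of $\mathrm{TV}(P_t(y,\cdot),\pi)$ is at most $20\varepsilon$, both for $y\sim\pi$ and for $y\sim\pi_{\deg}$.*

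The idea behind (b) is that a walk which lingers in small regions enters few of them. A union of a few small regions cannot contain many independent uniform nodes, however the outputs are selected.

**Corollary 2.2.** *On every vertex-transitive network, a $Q$-step walk scheme with batch error $1/100$ has $Q=\Omega(d\,\Phi_N/\log^4(nN))$.*

The next bound allows arbitrary adaptive queries.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $d\ge4$ be an integer, let $N^{-1/2}\le\varepsilon\le1/20$, and let $\sigma_1\ge\sigma_2\ge\dots\ge C$. Suppose that an algorithm satisfies*
$$\mathrm{KL}\big(\mathrm{law}(Y_1,\dots,Y_N)\,\|\,\pi^{\otimes N}\big)\le\varepsilon^2N \tag{1}$$
*on all networks with average degree at most $d$ and $\tau_k\le\sigma_k$ for all $k$. Then on some such network its expected number of queries is*
$$\Omega\Big(\frac{d\,(\sigma_1+\dots+\sigma_B)}{\varepsilon^2\log(2B)}\Big).$$
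*This network can be taken of size polynomial in $d,\sigma_1,N$, or arbitrarily large.*

The proofs are in Appendix A.1.

## 3 Algorithm

Suppose that at time $t$ before the end, the trajectories occupy $k$ positions that serve as starting points. We want $k$ to exceed the number of regions that a walk of duration $t$ cannot connect. Running $k$ walks for time $t$ costs $kt$. With a budget of $T$ per time scale, we can therefore afford $k=T/t$ at every scale, without knowing which scale matters.

### 3.1 Algorithm Description

> **HarmonicWalk**
>
> *Input:* a seed, a duration $T$, and a burn-in length $b$.
>
> 1. Take $b$ lazy random walk steps from the seed.
> 2. From the node reached, run a timed walk $\gamma_1:[0,T]\to V$. Output $Y_1=\gamma_1(T)$.
> 3. For $i=2,\dots,N$:
>    - Choose a *parent* $j$ uniformly from $\{1,\dots,i-1\}$.
>    - Let $\gamma_i$ equal $\gamma_j$ on $[0,T-T/i]$, and continue it by a fresh timed walk of duration $T/i$.
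>    - Output $Y_i=\gamma_i(T)$.

The algorithm queries the seed, and then makes at most one query per step.

**Theorem 3.1.** *Let $0<\varepsilon\le1$, $b=0$, and $T\ge4\varepsilon^{-2}\Phi_B\ln(n/\varepsilon)$. From every seed, HarmonicWalk satisfies $\mathbb E\,\chi^2(\mu_i\|\pi)\le\varepsilon^2$ for all $i\le N$. Its expected number of steps is $O(H+dT\log(2N))$. Moreover, $H=O(d\,t_{\rm mix})$, and $H=O(t_{\rm mix})$ on regular networks.*

Since $4\,\mathrm{TV}^2\le\chi^2$, the online error is at most $\varepsilon/2$. Since $\mathrm{KL}\le\chi^2$, the chain rule and convexity give (1).

For $N\ge2$, one may also freeze the first $N-1$ trajectories and repeat round $N$ indefinitely. Given this preprocessing, the samples are exactly independent with the nearly uniform law $\mu_N$. This is the type of guarantee given in [2].

**Theorem 3.2 (main theorem).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/100$ and $\ell=\ln(nN/\varepsilon)$. Suppose that $G$ admits a $Q$-step walk scheme with batch error $\varepsilon$. Run HarmonicWalk with*
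$$b=\lceil4Q\ell/\varepsilon\rceil,\qquad T=C\,(Q/d)\,\ell^4/\varepsilon^7 .$$
*From every seed, its online error is at most $56\varepsilon$, and with probability at least $1-23\varepsilon$ it makes $O(Q\ell^5/\varepsilon^8)$ steps.*

### 3.2 Convergence to Uniformity

The *$k$-ancestor* of a trajectory is its most recent ancestor, possibly itself, with index at most $k$. Fix $i\ge2$ and execute round $i$ twice, independently given the earlier rounds. Call the resulting trajectories $\gamma$ and $\gamma'$, and define
$$\kappa=1+\max\{k\le i-1:\ \gamma\text{ and }\gamma'\text{ have the same $k$-ancestor}\}.$$

**Lemma 3.3.** *For every $k>0$ we have $\Pr[\kappa\ge k]\le2/k$. Given $\kappa$, the trajectories $\gamma,\gamma'$ are timed walks that coincide until time $T-T/\kappa$ and then continue independently.*

*Proof.* Fix an integer $k\le i-1$. Among the first $m\ge k$ trajectories, let $n_a$ be the number with $k$-ancestor $a$. Adding one trajectory multiplies $\mathbb E[n_a(n_a+1)]$ by $1+2/m$. Since $n_a=1$ when $m=k$,
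$$\mathbb E[n_a(n_a+1)]=\frac{2m(m+1)}{k(k+1)}.$$
Taking $m=i-1$ gives
$$\Pr[\kappa>k]=\sum_{a\le k}\frac{\mathbb E\,n_a^2}{m^2}=\frac{2(m+1)}{(k+1)m}-\frac1m\le\frac2{k+1}.$$
As $2\le\kappa\le i$, the first claim follows.

For the second claim, condition on all choices of parents. If $\kappa=i$, both trajectories leave the same parent at time $T-T/i$. Otherwise, one has $\kappa$-ancestor $\kappa$, and the other has the parent of $\kappa$ as its $\kappa$-ancestor. They share their path until time $T-T/\kappa$, and the Markov property makes their continuations independent. ∎

*Proof of the accuracy claim in Theorem 3.1.* For $t\ge T/2$ we have $|p_t(x,y)-1|\le ne^{-t/\tau_1}\le\varepsilon$. This settles $i=1$. It also shows that the position at time $T/2$ has law at most $2\pi$.

For $i\ge2$, the measure $\mu_i$ depends only on the evolution from time $T/2$ onward. It therefore suffices to prove the bound $\varepsilon^2/2$ from a uniform start. In that case Lemma 3.3 gives
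$$\mathbb E\,\chi^2(\mu_i\|\pi)=n\Pr[\gamma(T)=\gamma'(T)]-1=\mathbb E\operatorname{tr}P_{2T/\kappa}-1=\sum_{j=1}^{n-1}\mathbb E\,e^{-2T/(\kappa\tau_j)}.$$
Since $\Pr[T/\kappa\le t]\le2t/T$, the $j$-th term is at most
$$\int_0^\infty\frac2{\tau_j}e^{-2t/\tau_j}\,\frac{2t}T\,dt=\frac{\tau_j}T .$$
The terms with $j\le B$ thus contribute at most $\Phi_B/T\le\varepsilon^2/4$.

For $j>B$, use $\kappa\le N$ and $\tau_j\le\Phi_B/B\le\Phi_B/(\varepsilon^2N)$. Each such term is at most $(\varepsilon/n)^8$, so together they also contribute at most $\varepsilon^2/4$. ∎

Under the hypothesis of Theorem 3.2, rare trajectories may dominate this second moment. We discard them using Theorem 2.1(b). The details are in Appendix A.2.

### 3.3 Query Complexity

**Lemma 3.4.** *From any node, a timed walk of duration $t$ makes at most $H+2dt$ steps in expectation.*

*Proof.* Let $A$ be the set of starting nodes for which the expectation is at most $2dt$. The average over uniform starts is $dt$, so $|A|\ge n/2$. Count the steps until $A$ is hit, and then those in the next $t$ units of time. ∎

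*Proof of the cost claim in Theorem 3.1.* The segment $[0,T/2]$ costs at most $H+dT$ steps in expectation. The remaining fresh segments have total duration at most $T(1+\ln N)$. The position at time $T/2$ has law at most $2\pi$, so they cost at most $2dT(1+\ln N)$.

After $2t_{\rm mix}$ lazy steps from any node, the law of the walk is at least $\pi_{\deg}/4$ pointwise. This is the standard separation bound for reversible chains [11]. A set of at least $n/2$ nodes has $\pi_{\deg}$-mass at least $1/(2d)$, and at least $1/2$ in a regular network. Both bounds on $H$ follow. ∎

*Proof of the cost claim in Theorem 3.2.* By Theorem 2.1(a), the law after the burn-in is within $n^2e^{-b\varepsilon/(2Q)}\le\varepsilon$ of $\pi_{\deg}$. For large $C$ we have $T/2\ge t_*$. Theorem 2.1(c) then puts the position at time $T/2$ within $21\varepsilon$ of uniform.

The segment $[0,T/2]$ costs at most $H+dT$ steps in expectation. From a uniform position, the rest would cost at most $dT(1+\ln N)$. Apply Markov's inequality to each part. Except with probability $23\varepsilon$, the number of steps is at most
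$$b+\varepsilon^{-1}\big(H+dT(2+\ln N)\big)=O(Q\ell^5/\varepsilon^8).\qquad∎$$

## 4 Comparison with Earlier Methods

The table lists query bounds for bounded degree and constant $\varepsilon$, with logarithms omitted.

| Network | Long walk [4] | One pool, via [10] | HarmonicWalk |
|---|---|---|---|
| General | $N\tau_1$ | $\min_k(k\tau_1+N\tau_k)$ | $\Phi_N$ |
| Three-dimensional torus, $N<n$ | $Nn^{2/3}$ | $N^{3/5}n^{2/3}$ | $N^{1/3}n^{2/3}$ |
| $\tau_k=\Theta(\tau_1/k)$ for $k\le N$ | $N\tau_1$ | $\sqrt N\,\tau_1$ | $\tau_1$ |
| $\tau_N=\Theta(\tau_1)$ | $N\tau_1$ | $N\tau_1$ | $N\tau_1$ |

The torus row uses $\tau_k=\Theta((n/k)^{2/3})$, and by Corollary 2.2 no walk scheme improves its last entry beyond logarithms. The final row describes networks with many equally isolated communities, like the lower bound construction in [2].

Small cores are exploited without being located. Suppose that the timed walk hits some set of $k$ nodes in expected time at most $h$ from every start. Deleting those rows and columns from $L$ leaves a matrix with least eigenvalue at least $1/h$. Interlacing gives $\tau_k\le h$, and hence $\Phi_N\le k\tau_1+Nh$.

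## 5 Conclusions and open questions

One branching rule replaces the mixing time per sample by an average of relaxation times. Up to the losses in Theorem 3.2, it also matches every non-adaptive walk scheme on every network.

The results have limitations. The saving requires $\varepsilon^2N\gg1$, which Theorem 2.3 shows to be unavoidable in the worst case under guarantee (1). The algorithm must be given its length parameters, as a standard walk must be given the mixing time. We have not optimized the exponents in Theorem 3.2, and we report no experiments.

Adaptivity can help on particular networks. A cycle can be read in $n$ queries, while walk schemes need $\tilde\Omega(n^2)$ steps on it. It would be interesting to know whether Theorem 3.2 survives when the competing scheme is charged only for distinct nodes. Another question is how much an adaptive crawler can gain on standard models of social networks.

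## A Appendices

### A.1 Missing proofs from Section 2

Write $\mathcal E(f)=f^{\mathsf T}Lf=\sum_{uv\in E}(f(u)-f(v))^2$. Until the proof of Theorem 2.1 is complete, we assume its hypothesis.

**Lemma A.1.** *If $h:V\to\mathbb R$ vanishes on at least $2\varepsilon n$ nodes, then $\sum_v\deg(v)h(v)^2\le(Q/\varepsilon)\,\mathcal E(h)$.*

*Proof.* Let $A\ne V$ be any set with $|A|\ge2\varepsilon n$. Consider the transition matrix of the simple random walk killed on $A$. Let $1-\alpha$ be its Perron eigenvalue, and draw the seed from a corresponding nonnegative left eigenvector.

A tree vertex at depth $r\ge1$ is the first on its ancestral line to be labeled in $A$ with probability $(1-\alpha)^{r-1}\alpha\le\alpha$. So the scheme visits $A$ with probability at most $Q\alpha$. On the other hand, a random output lies in $A$ with probability at least $\pi(A)-\varepsilon\ge\varepsilon$. Hence $\alpha\ge\varepsilon/Q$.

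The variational formula for $\alpha$ gives $\mathcal E(h)\ge\alpha\sum_v\deg(v)h(v)^2$ for every $h$ vanishing on $A$. ∎

*Proof of Theorem 2.1(a).* Let $f:V\to\mathbb R$ have median $c$ under $\pi$. Apply Lemma A.1 to the positive and negative parts of $f-c$. Their energies sum to at most $\mathcal E(f)$, so
$$\sum_v\deg(v)(f(v)-c)^2\le(Q/\varepsilon)\,\mathcal E(f). \tag{2}$$
This is the claimed spectral gap.

The killed matrix above is self-adjoint for the degree weights and has norm $1-\alpha$. From any start, the walk therefore avoids $A$ for $r$ steps with probability at most $\sqrt{nd}\,(1-\alpha)^r$. This gives the bound on $H$. ∎

The next lemma is the step that handles arbitrary selection rules. It covers all visited nodes of a given type, whether or not they are output.

**Lemma A.2 (covering).** *Let $S\subseteq V$ be nonempty. For each $y\in S$, let $D(y)\ni y$ be a set that the timed walk from $y$ takes expected time at least $w$ to leave. Run the scheme from a seed drawn from $\pi_{\deg}$.*

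*There are a random node $z_0\in S$, generated from the seed and independent randomness, and a random list $Z$ of nodes of $S$ with $\mathbb E|Z|\le U/w$, such that every visited node of $S$ lies in $D(z)$ for some $z\in Z\cup\{z_0\}$.*

*Proof.* Define a Markov chain on the pairs $(v,z)\in V\times S$ with $v\notin S\setminus D(z)$. A transition moves $v$ to a uniform neighbor $v'$. If $v'\in S\setminus D(z)$, it sets $z'=v'$, and we call it a *renewal*. Otherwise it sets $z'=z$.

Let $\omega$ be a stationary law supported on one closed irreducible class. Its first marginal is stationary for the simple random walk, so it equals $\pi_{\deg}$. Let $r$ be the probability of a renewal in one transition from $\omega$. We claim that $r\le1/(dw)$.

Assume $r>0$, and charge time $1/\deg(v)$ for each transition out of $v$. Let $h(v,z)$ be the expected charge up to and including the next renewal. It is finite on the class, and
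$$h(v,z)=\frac1{\deg(v)}+\mathbb E_{v,z}\big[h(v',z');\ \text{no renewal}\big].$$
Averaging over $\omega$ and using stationarity gives
$$\mathbb E_\omega\big[h(v',z');\ \text{renewal}\big]=\sum_v\frac{\pi_{\deg}(v)}{\deg(v)}=\frac1d .$$
A renewal ends in a state $(y,y)$, and the next one requires leaving $D(y)$. Thus $h(y,y)\ge w$, which proves the claim.

Given the seed $x$, draw $z_0$ from $\omega(\cdot\mid x)$. Propagate the second coordinate down the labeled tree by the rule above. Given the tree, the pair at each tree vertex has law $\omega$. Let $Z$ list the nodes at which renewals occur. Then $\mathbb E|Z|\le Qr\le U/w$. The covering property follows from the definition of the state space. ∎

Define $g(y,z)=\sup_{t\ge0}p_t(y,z)$. The first part of the next lemma uses Rota's maximal argument [14].

**Lemma A.3.** *(i) For every $y$, we have $\mathbb E_{z\sim\pi}\,g(y,z)\le M:=e\ln n$.*

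*(ii) For every finite set $I$ of positive times,*
$$\Pr[\exists t\in I:R_t>\rho(t)]\le2\Pr[\exists t\in I:\ R_u\ge\rho(t)/2\text{ for all }u\le t].$$

*Proof.* (i) Let $f=n\mathbf 1_y$, so that $g(y,\cdot)=\sup_tP_tf$. By reversibility, $P_tf(X_t)=\mathbb E[f(X_0)\mid X_v,\ v\ge t]$ is a reverse martingale. Also $P_{2t}f(X_0)=\mathbb E[P_tf(X_t)\mid X_0]$. Take $q=\ln n>1$ and $p=q/(q-1)$. The inequalities of Jensen and Doob give
$$\|g(y,\cdot)\|_{L^p(\pi)}\le q\|f\|_{L^p(\pi)}=q\,n^{1/q}=M .$$

(ii) Let $\mathcal F_u$ be generated by $X_0$ and $(X_v)_{v\ge u}$. For $u<t$,
$$\mathbb E\Big[\frac1{R_u}\,\Big|\,\mathcal F_t\Big]=\sum_{x:\,P_u(X_0,x)>0}\frac{P_{t-u}(x,X_t)}{nP_t(X_0,X_t)}\le\frac1{R_t}.$$
So $1/R_u$ is a nonnegative supermartingale as $u$ decreases. Apply the maximal inequality along rational times and use right-continuity in $u$. Given $\mathcal F_t$, with probability at least $1/2$ we have $R_u\ge R_t/2$ for all $u\le t$.

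The event that $t$ is the largest element of $I$ with $R_t>\rho(t)$ belongs to $\mathcal F_t$. Summing over these disjoint events proves (ii). ∎

*Proof of Theorem 2.1(b).* For $0\le j<J$, define
$$t_j=2^js,\qquad r_j=\frac M\delta\Big(1+\frac U{\delta t_j}\Big),\qquad D_j(y)=\{z:g(y,z)\ge r_j\}.$$
Lemma A.3(i) gives $\pi(D_j(y))\le M/r_j$. Let $S_j$ be the set of nodes $y$ from which the timed walk stays in $D_j(y)$ throughout $[0,t_j]$ with probability at least $\delta$. Put $S=\bigcup_jS_j$. We first show that $\pi(S)\le6\varepsilon$.

Draw the seed from $\pi_{\deg}$. Apply Lemma A.2 to each nonempty $S_j$ with $w=\delta t_j$, obtaining a node $z_{0,j}$ and a list $Z_j$. Let $\Gamma$ be the union of all the covering sets, and let $K=\sum_j|Z_j|$. Every output in $S$ lies in $\Gamma$, and
$$\mathbb E\,\pi(\Gamma)\le\sum_j\Big(1+\frac U{\delta t_j}\Big)\frac M{r_j}=\varepsilon,\qquad \mathbb EK\le\frac{2U}{\delta s}=\frac{\varepsilon N}{\ln(nJ/\varepsilon)}. \tag{3}$$

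Let $W_1,\dots,W_N$ be the uniform nodes in the definition of batch error. They are independent of the seed and of the nodes $z_{0,j}$, on which we now condition. They may depend on the lists $Z_j$, so we bound all possible lists at once.

A finite list $\zeta$ of pairs $(j,z)$ determines a set $\Gamma_\zeta$, namely the union of the corresponding sets $D_j(z)$ and all the sets $D_j(z_{0,j})$. The count $N_\zeta=\#\{i:W_i\in\Gamma_\zeta\}$ is binomial, so $\mathbb E\,e^{N_\zeta}\le e^{2N\pi(\Gamma_\zeta)}$. There are $(nJ)^k$ lists of length $k$. Jensen's inequality gives
$$\mathbb E\sup_\zeta\Big(N_\zeta-2N\pi(\Gamma_\zeta)-|\zeta|\ln\frac{nJ}\varepsilon\Big)\le\ln\sum_{k\ge0}\varepsilon^k\le2\varepsilon .$$
Removing the conditioning and using (3), we get $\mathbb E\,\#\{i:W_i\in\Gamma\}\le5\varepsilon N$. If $W_i\in S$, then either $W_i\ne Y_i$ or $W_i\in\Gamma$. Hence $\pi(S)\le6\varepsilon$.

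By the definition of the sets $S_j$, it follows that
$$\Pr[\exists j:\ X_u\in D_j(X_0)\text{ for all }u\le t_j]\le6\varepsilon+J\delta=7\varepsilon. \tag{4}$$

Given $t\ge s$, let $j$ be the largest index with $t_j\le t$. Either $t_j>t/2$, or $j=J-1$ and $t_j\ge Ns\ge U/\delta$. In both cases $r_j\le\rho(t)/2$. Since $g(X_0,X_u)\ge R_u$, the event on the right of Lemma A.3(ii) implies the event in (4). This proves (b). ∎

*Proof of Theorem 2.1(c).* Distance to stationarity does not increase with time, so take $t=t_*$. Write $t_*=t'+t''$ with $t'=\max(s,U/\delta)$ and $t''=32U\Lambda/\varepsilon^3$. Then $\rho(t')\le2\Lambda$. Norms below are in $L^2(\pi)$. Define
$$q(x,z)=p_{t'}(x,z)\,\mathbf 1[p_{t'}(x,z)\le2\Lambda],\qquad F_y=\sum_xP_{t''}(y,x)\,q(x,\cdot).$$
We have $0\le F_y\le p_{t_*}(y,\cdot)$. The function $\mathbb E_{y\sim\pi}F_y$ is at most $1$ everywhere, and by (b) its mean is at least $1-14\varepsilon$.

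For each $z$ we have $\sum_xq(x,z)^2\le2\Lambda n$. Together with $\lambda e^{-2\lambda t''}\le1/t''$, this gives
$$\sum_{uv\in E}\|F_u-F_v\|^2\le\frac{2\Lambda n}{t''}=\frac\varepsilon Q\cdot nd\cdot\frac{\varepsilon^2}{16}. \tag{5}$$
Apply (2) to $y\mapsto F_y(z)$ for each $z$. We obtain a function $f_0$ with
$$\mathbb E_{y\sim\pi_{\deg}}\|F_y-f_0\|^2\le\varepsilon^2/16 .$$

Next put $h(y)=(\varepsilon-\|F_y-f_0\|)_+$. Its energy is bounded by (5), and its mean under $\pi_{\deg}$ is at least $3\varepsilon/4$. If $h$ vanished on at least $2\varepsilon n$ nodes, Lemma A.1 would bound that mean by $\varepsilon/4$. So the set $V_0=\{y:\|F_y-f_0\|<\varepsilon\}$ has $\pi(V_0)\ge1-2\varepsilon$.

The function $\bar F=\mathbb E_{x\sim\pi}[\mathbf 1_{V_0}(x)F_x]$ is at most $1$ and has mean at least $1-16\varepsilon$. Therefore, for every $y$,
$$\begin{aligned}\mathrm{TV}(P_{t_*}(y,\cdot),\pi)&\le\mathbb E_\pi(1-F_y)_+\le16\varepsilon+\mathbb E_\pi(\bar F-F_y)_+\\&\le16\varepsilon+\max_{x\in V_0}\|F_x-F_y\|\le17\varepsilon+\|F_y-f_0\|.\end{aligned}$$
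The mean of this distance under $\pi_{\deg}$ is at most $18\varepsilon$. Under $\pi$, it is at most $18\varepsilon+\pi(V\setminus V_0)\le20\varepsilon$. ∎

*Proof of Corollary 2.2.* Take $\varepsilon=1/100$ and $\ell=\ln(nN/\varepsilon)$. Since $G$ is regular, (2) gives $\tau_1\le U/\varepsilon$.

Fix $k\le\min(N,n-1)$. We use the spectral embedding, as in [12]. Let $f_1,\dots,f_K$ be an orthonormal eigenbasis in $L^2(\pi)$ for all eigenvalues in $(0,\lambda_k]$, so that $K\ge k$. Put
$$a(x,y)=\frac1K\sum_{j\le K}f_j(x)f_j(y).$$
Transitivity gives $a(x,x)=1$. Hence $a\le1$ and $\mathbb E_{y\sim\pi}\,a(x,y)^2=1/K$.

Let $u=\tau_k/4$. Then $\mathbb E\,a(X_0,X_u)\ge e^{-1/4}\ge3/4$, so $a(X_0,X_u)\ge1/2$ with probability at least $1/2$. For each $x$, the set $\{y:a(x,y)\ge1/2\}$ has mass at most $4/k$. Thus
$$\Pr[a(X_0,X_u)\ge1/2,\ R_u\le k/16]\le1/4 ,$$
and so $\Pr[R_u>k/16]\ge1/4>14\varepsilon$.

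By Theorem 2.1(b), either $u<s$ or $k/16\le\rho(u)$. Consequently
$$k\tau_k\le\max\{4Ns,\ 16\Lambda(\tau_1+4U/\delta)\}=O(U\ell^3).$$
Dividing by $k$ and summing gives $\Phi_N=O(U\ell^4)$. ∎

*Proof of Theorem 2.3.* Choose $k\le B$ maximizing $k\sigma_k$. Then $k\sigma_k\ge(\sigma_1+\dots+\sigma_B)/(1+\ln B)$. Let $\theta=\lfloor\sigma_k/C\rfloor\ge1$. Let $r\ge1$ be any integer, and put $w=r\theta d$.

**The network.** Take a core with maximum degree at most $d$, Laplacian gap $\Omega(d)$, and $n_0$ nodes, where
$$\frac{kw}{200\varepsilon^2}\le n_0\le\frac{kw}{100\varepsilon^2}.$$
To build it, start from a cubic expander. Replace each node by $\lfloor d/3\rfloor$ copies and each edge by a complete bipartite graph.

Add $k$ stars with $w$ leaves each. Choose $kr$ distinct core nodes uniformly at random as *hubs*, and assign $r$ of them to each star. Join each hub to $d$ leaves of its star, using every leaf at most once. The seed is a fixed core node.

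The degree sum is at most $dn_0+4kw$, so the average degree is at most $d$. Also $n\le kw/(50\varepsilon^2)$, so each star has mass at least $50\varepsilon^2/k$.

**Its spectrum.** Deleting the hub–leaf edges can only lower Laplacian eigenvalues. It leaves $k+1$ components, each with gap $\Omega(1)$. Hence $\tau_{k+1}=O(1)$.

To bound $\tau_1$, let $f$ have mean $a_0$ on the core and mean $a_j$ on star $j$. For an edge between a hub $x$ and a leaf $y$ of star $j$,
$$(a_j-a_0)^2\le3\big[(a_j-f(y))^2+(f(y)-f(x))^2+(f(x)-a_0)^2\big].$$
Sum over these edges. Each leaf appears at most once, and the stars have gap $1$. Each hub appears $d$ times, and the core has gap $\Omega(d)$. Therefore $rd\sum_j(a_j-a_0)^2=O(\mathcal E(f))$, and
$$\sum_v(f(v)-a_0)^2\le O(\mathcal E(f))+(w+1)\sum_j(a_j-a_0)^2=O(\theta)\,\mathcal E(f).$$
So $\tau_1=O(\theta)$. For a large enough absolute constant $C$, we get $\tau_j\le\sigma_j$ for every $j$.

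**The query bound.** When the algorithm first queries a hub of some star, reveal that star and all its hubs for free. Put $q=n_0/(8r)$. Since $n_0\ge8kr$, at least $n_0/2$ core nodes remain neither queried nor revealed as hubs during the first $q$ queries. The hubs of the hidden stars are uniformly placed among these nodes. Each query therefore reveals a new star with probability at most $2kr/n_0$. The first $q$ queries reveal at most $k/4$ stars in expectation.

Suppose that the algorithm makes at most $q/4$ queries in expectation on every placement. By two applications of Markov's inequality, its outputs avoid at least $k/2$ stars with probability at least $1/4$. Fix a placement for which this holds.

Since $k\le B\le2\varepsilon^2N$, the same event has probability at most $2^ke^{-25\varepsilon^2N}\le e^{-23\varepsilon^2N}$ under $\pi^{\otimes N}$. By data processing, the divergence in (1) is at least $\frac{23}4\varepsilon^2N-\ln2>\varepsilon^2N$, a contradiction.

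The expected number of queries thus exceeds $q/4=\Omega(dk\sigma_k/\varepsilon^2)$ on some placement. Taking $r=1$, or $r$ large, gives the two claims about the size of the network. ∎

### A.2 Missing proofs from Section 3

*Proof of the accuracy claim in Theorem 3.2.* Use the notation of Theorem 2.1, and let $k_0=\lceil\Lambda/\varepsilon^2\rceil\ge2$. We have
$$\Lambda=O(\ell^2/\varepsilon),\qquad Ns=O(U\ell^2/\varepsilon^2),\qquad t_*=O(U\ell^2/\varepsilon^4).$$
For large $C$, it follows that
$$T\ge\max\Big\{Ns,\ k_0t_*,\ \frac{\Lambda U(1+\ln N)}{\delta\varepsilon^2}\Big\}. \tag{6}$$
We first assume that $\gamma_1(0)$ is uniform, and show that each round has expected error at most $35\varepsilon$.

**Early rounds.** For $i\le k_0$, the measure $\mu_i$ is an average of measures $P_{T/i}(x,\cdot)$ in which each $x$ is marginally uniform. Since $T/i\ge t_*$, Theorem 2.1(c) and convexity bound the expected error by $20\varepsilon$.

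**Later rounds.** Let $i>k_0$. Let $\mathcal G$ be generated by the parents chosen before round $i$ and by the earlier trajectories up to time $T-T/k_0$. Group the earlier trajectories into $k_0$ families according to their $k_0$-ancestors. Given $\mathcal G$, the families evolve independently.

The measure $\mathbb E[\mu_i\mid\mathcal G]$ is a mixture of the measures $P_{T/k_0}(\gamma_a(T-T/k_0),\cdot)$ for $a\le k_0$. Its weights depend only on the parents, and each starting point is uniform given the parents. Theorem 2.1(c) gives
$$\mathbb E\,\mathrm{TV}\big(\mathbb E[\mu_i\mid\mathcal G],\pi\big)\le20\varepsilon. \tag{7}$$

Call a trajectory $\gamma$ *good* if
$$p_{T/k}\big(\gamma(T),\gamma(T-T/k)\big)\le\rho(T/k)\qquad\text{for all }k_0<k\le N .$$
The time reversal of $\gamma_i$ is a stationary timed walk, and $T/N\ge s$. By Theorem 2.1(b), $\gamma_i$ is good except with probability $14\varepsilon$.

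Given the earlier rounds, let $\nu_a(y)$ be the probability that round $i$ picks a parent in family $a$, produces a good trajectory, and outputs $y$. Put $\nu=\sum_a\nu_a$. Then $\mu_i-\nu$ is a nonnegative measure of expected mass at most $14\varepsilon$. The measures $\nu_a$ are independent given $\mathcal G$, so Cauchy–Schwarz gives
$$\Big(\mathbb E\sum_y\big|\nu(y)-\mathbb E[\nu(y)\mid\mathcal G]\big|\Big)^2\le n\sum_{a,y}\mathbb E\,\nu_a(y)^2 .$$

Now use the two executions $\gamma,\gamma'$ of Lemma 3.3. They pick the same family exactly when $\kappa>k_0$. The right side is therefore at most
$$n\Pr[\gamma\text{ is good},\ \gamma(T)=\gamma'(T),\ \kappa>k_0].$$
Given $\kappa$ and $\gamma$, the node $\gamma'(T)$ has law $P_{T/\kappa}(\gamma(T-T/\kappa),\cdot)$. By goodness, the last expression is at most
$$\mathbb E[\rho(T/\kappa);\ \kappa>k_0]\le\Lambda\Pr[\kappa>k_0]+\frac{\Lambda U}{\delta T}\,\mathbb E\kappa\le4\varepsilon^2 .$$
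The final inequality uses $\Pr[\kappa>k_0]\le2/k_0$, the bound $\mathbb E\kappa\le2(1+\ln N)$, and (6).

It follows that $\mathbb E\,\mathrm{TV}(\mu_i,\mathbb E[\mu_i\mid\mathcal G])\le14\varepsilon+\varepsilon$. Together with (7), this bounds the expected error by $35\varepsilon$.

**An arbitrary seed.** As in Section 3.3, the burn-in ends within $\varepsilon$ of $\pi_{\deg}$. By Theorem 2.1(c), round $1$ has expected error at most $21\varepsilon$, and the position at time $T/2$ is within $21\varepsilon$ of uniform.

For $i\ge2$, the quantity $\mathrm{TV}(\mu_i,\pi)$ lies in $[0,1]$ and depends only on the evolution from time $T/2$ onward. Its expectation is therefore at most $35\varepsilon+21\varepsilon=56\varepsilon$. ∎
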